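\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short stability proof for passivity-based sliding mode control\\ of mechanical port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stabilization theorem of Sakata, Fujimoto and Maruta for fully actuated mechanical port-Hamiltonian systems. The theorem assumes a sliding variable with nonsingular partial Jacobians, a uniformly positive definite gain matrix, and a positive definite potential whose gradient is bounded below by a power, smaller than $1/2$, of the potential. It concludes that the origin is locally asymptotically stable and that solutions reach the sliding surface in finite time, unless they first escape to infinity. The original proof treats reaching, partial sliding and full sliding separately. Ours uses one energy balance, valid at almost every time, and needs no change to sliding coordinates, no formula for the equivalent control and no Schur complement. It covers continuous piecewise differentiable potentials as well as convex ones, and it shows that the energy decays exponentially near the origin.
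\end{abstract}

\section{Introduction}

A port-Hamiltonian model describes a physical system through its energy and the way this energy is exchanged and dissipated \cite{Schaft}. Passivity-based control uses feedback to give such a system a new energy, which then serves as a Lyapunov function. In the kinetic-potential energy shaping of Ferguson, Donaire and Middleton \cite{Ferguson}, the new potential depends on the momentum as well as the configuration, and the closed loop dissipates energy in both variables.

Sliding mode control has a different aim. It drives the state in finite time to a surface on which the motion is as desired, usually by a discontinuous input. The motion along a discontinuity is traditionally found by solving for the equivalent control, the input that keeps the state there \cite{Utkin}. With several inputs, some components of the sliding variable may already vanish while others do not, so there are many such motions.

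Fujimoto, Sakata, Maruta and Ferguson \cite{Prototype} joined the two methods by using a nonsmooth potential, under the condition that a certain gain matrix $\Lambda$ is diagonal. Sakata, Fujimoto and Maruta \cite[Theorem~1]{SFM} then showed that uniform positive definiteness of $\Lambda$ is enough. Their proof changes coordinates and examines the modes in turn. In a partial sliding mode it splits $\Lambda$ into blocks, solves for the equivalent control, bounds the resulting elimination matrix near the origin, and estimates a Schur complement. It then computes the derivative of the energy in three cases. We know of no other proof of the theorem. Our comparisons are with the arXiv text of \cite{SFM}; we have not examined the journal text.

This paper proves the theorem without distinguishing modes. We leave the value $\xi(t)$ of the gradient of the potential undetermined. The chain rule holds for it at almost every time, so the energy balance of the smooth theory remains valid during sliding. This balance is a negative sum of two squares, and near the origin the same two squares bound the energy. Stability and convergence follow at once.

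The tools are known, and the contribution is their use to shorten this proof. The closest argument is that of Hsu, Kaszkurewicz and Bhaya \cite{Hsu}, reproduced in \cite[Section~2.1]{Coutinho}. For relay systems with a constant gain matrix, they differentiate a weighted $1$-norm almost everywhere in terms of an extended equivalent control. Our Lemma~\ref{lem:chain} is an elementary variant of the chain rules for convex \cite{Brezis}, regular \cite{Shevitz} and stratifiable \cite{DIL,DDKL} functions, and we prove it in full. The smooth energy balance appears in \cite{Ferguson} and \cite[Lemma~1]{SFM}, and \cite{Ferguson} obtains exponential stability with a smooth potential. Bounding a function by its squared gradient goes back to Polyak \cite{Polyak} and {\L}ojasiewicz, and the finite-time integration is standard \cite{Bhat}.

Section~2 describes the plant and the meaning of the discontinuous feedback. Section~3 proves the theorem for locally Lipschitz potentials, a class that contains every example in \cite{SFM}. Section~4 shows that the same proof applies to continuous piecewise differentiable potentials with unbounded slope, and Section~5 concludes.

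\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_s$ for the $s$-norm. For a symmetric matrix $P$ we put $\|v\|_P^2=v^\top Pv$. Gradients are columns, $I_m$ is the identity matrix of order $m$, and ``a.e.'' means for almost every time.

\section{Preliminaries}
This section recalls the setting of \cite{SFM} and makes its conventions on nonsmooth potentials explicit.

\subsection{Mechanical port-Hamiltonian systems}
Consider a fully actuated mechanical system with configuration $q\in\mathbb{R}^m$, momentum $p\in\mathbb{R}^m$ and energy $\frac12p^\top M(q)^{-1}p$, where $M(q)\succ0$. Factor $M^{-1}=TT^\top$ and put $\eta=T(q)^\top p$. In the state $x=(q,\eta)$, the plant of \cite[Theorem~1]{SFM} is
\begin{equation}\label{eq:plant}
 \dot q=T(q)\eta,\qquad \dot\eta=-D(q,\eta)\eta+G(q)u .
\end{equation}
Here $T$ is continuous, $G$ is nonsingular, and $D$ collects the damping and gyroscopic terms.

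\subsection{Nonsmooth potentials and sliding modes}\label{sec:gradient}
The feedback is built from a sliding variable $\sigma=\phi(q,\eta)\in\mathbb{R}^m$, with $\phi$ of class $C^1$, and from the gradient of a potential $U(\sigma)$. Like the signum function at zero, $\nabla U(\sigma)$ may have several values. We understand the word \emph{gradient} in the following broad sense: $\mathbb{R}^m$ is partitioned into finitely many sets, called cells, and every value $\xi$ of $\nabla U(\sigma)$ satisfies
\begin{equation}\label{eq:gradient}
 U(y)-U(\sigma)\ge \xi^\top(y-\sigma)-o(\|y-\sigma\|)
 \quad\text{as $y\to\sigma$ within the cell of $\sigma$.}
\end{equation}
No regularity class is specified in \cite{SFM}. Condition \eqref{eq:gradient} includes each of the situations that occur there.
\begin{itemize}
\item[(a)] $U$ is differentiable except at $0$, where $\xi$ is arbitrary. The cells are $\{0\}$ and its complement.
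\item[(b)] The cells are given by the sign pattern of $\sigma$, and the restriction of $U$ to each cell is differentiable. Here $\xi_i=\partial U/\partial\sigma_i$ when $\sigma_i\ne0$. The other entries are arbitrary and may be equivalent controls. This is the setting of the proof in \cite{SFM}.
\item[(c)] $U$ is convex, as are all the examples in \cite{SFM}, and $\xi$ is any subgradient. One cell suffices.
\end{itemize}

A \emph{solution} is a locally absolutely continuous curve $x(t)$ that satisfies the closed-loop equation a.e., with some value $\xi(t)$ of $\nabla U(\sigma(t))$. Uniqueness is not required. As is implicit in \cite{SFM}, the closed loop is understood to have solutions that continue as long as they stay bounded. This is automatic if $\nabla U$ is upper semicontinuous with nonempty compact convex values \cite[\S7]{Filippov}. In particular it holds in case (c), where every Filippov solution is a solution in our sense. The estimates below hold in any case on the interval where a solution is defined.

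\section{Stabilization by passivity-based sliding mode control}
We first show that the potential can be differentiated along solutions as if it were smooth, and then prove the theorem.

\subsection{Chain rule for the potential}

\begin{lemma}\label{lem:chain}
Let $\sigma(t)$ and $U(\sigma(t))$ be locally absolutely continuous, and let $\xi(t)$ be a value of $\nabla U(\sigma(t))$ a.e. Then $\dot U=\xi^\top\dot\sigma$ a.e.
\end{lemma}

\begin{proof}
Let $E$ be the set of times at which $\sigma$ lies in a given cell. All but countably many $t\in E$ are limits of $E$ from both sides, since each exception is an endpoint of a component of the open set $\mathbb{R}\setminus\overline E$. At almost every such $t$ both derivatives exist, and \eqref{eq:gradient} gives
\[
 h\,\dot U(t)\ge h\,\xi(t)^\top\dot\sigma(t)-o(|h|)\qquad(h\to0,\ t+h\in E).
\]
Since $h$ takes both signs, $\dot U(t)=\xi(t)^\top\dot\sigma(t)$.
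\end{proof}

\subsection{Finite-time reaching and Lyapunov stability}
We abbreviate
\[
 A=\frac{\partial\phi}{\partial q},\qquad B=\frac{\partial\phi}{\partial\eta},\qquad
 \Lambda=ATB^\top+BT^\top A^\top .
\]
For a value $\xi$ of $\nabla U(\sigma)$, the closed-loop energy and its gradient are
\[
 H=\tfrac12\|\eta\|^2+U(\phi(q,\eta)),\qquad
 \nabla_qH=A^\top\xi,\qquad \nabla_\eta H=\eta+B^\top\xi .
\]
The two assumptions are those of \cite{SFM}.

\begin{assumption}\label{as:gain}
There is $\varepsilon>0$ such that $\Lambda(q,\eta)\succ\varepsilon I_m$ for all $(q,\eta)$.
\end{assumption}

\begin{assumption}\label{as:potential}
The potential $U$ is positive definite, and there are $c>0$ and $0\le\rho<1/2$ such that $\|\xi\|\ge c\,U(\sigma)^\rho$ whenever $\sigma\neq0$ and $\xi$ is a value of $\nabla U(\sigma)$.
\end{assumption}

We use the last inequality only for values taken along solutions. These include the equivalent controls of partial sliding modes, to which \cite[eq.~(21)]{SFM} also applies it.

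\begin{theorem}\label{thm:main}
Let $\phi$ be of class $C^1$ with $\phi(0,0)=0$, and let $A$ and $B$ be nonsingular everywhere. For any $U$, the feedback
\begin{equation}\label{eq:feedback}
 u=G^{-1}\bigl(D\eta-B^{-1}AT\eta-B^{-1}\Lambda\xi\bigr),
\end{equation}
where $\xi$ is a value of $\nabla U(\sigma)$, turns \eqref{eq:plant} into
\begin{equation}\label{eq:pH}
 \begin{pmatrix}\dot q\\ \dot\eta\end{pmatrix}
 =\begin{pmatrix}-TB^\top A^{-\top}&T\\ -T^\top&-B^{-1}AT\end{pmatrix}
 \begin{pmatrix}\nabla_qH\\ \nabla_\eta H\end{pmatrix}.
\end{equation}
Suppose in addition that Assumptions~\ref{as:gain} and~\ref{as:potential} hold and that $U$ is locally Lipschitz, with gradients and solutions as in Section~\ref{sec:gradient}. Then:
\begin{itemize}
\item[(i)] Along every solution $H$ is nonincreasing, and $\sigma(t)=0$ at all times
\[
 t\ge t_*=\frac{U(\sigma(0))^{1-2\rho}}{(1-2\rho)\,\varepsilon c^2}
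\]
at which the solution is defined.
\item[(ii)] The origin is asymptotically stable with Lyapunov function $H$. More precisely, on a ball about the origin $H$ is positive definite and $\dot H\le-\kappa H$ a.e., for a constant $\kappa>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Substituting \eqref{eq:feedback} in \eqref{eq:plant} gives
\begin{equation}\label{eq:loop}
 \dot q=T\eta,\qquad B\dot\eta=-AT\eta-\Lambda\xi,
 \qquad\text{and hence}\qquad \dot\sigma=A\dot q+B\dot\eta=-\Lambda\xi .
\end{equation}
Put $w=\xi+B^{-\top}\eta$, so that $\nabla_\eta H=B^\top w$. The first row on the right of \eqref{eq:pH} is $TB^\top(w-\xi)=T\eta$, and $B$ times the second row is $-BT^\top A^\top\xi-ATB^\top w=-\Lambda\xi-AT\eta$. This proves \eqref{eq:pH}.

Along a solution, $U(\sigma(t))$ is locally absolutely continuous because $U$ is locally Lipschitz. Lemma~\ref{lem:chain} gives $\dot U=\xi^\top\dot\sigma$, and therefore $\dot H=\nabla H^\top\dot x$. The off-diagonal blocks of \eqref{eq:pH} cancel in this product, leaving $-\xi^\top ATB^\top\xi-w^\top ATB^\top w$. Thus, a.e.,
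\begin{equation}\label{eq:balance}
 \dot U=-\|\xi\|_\Lambda^2,\qquad
 \dot H=-\tfrac12\|\xi\|_\Lambda^2-\tfrac12\|w\|_\Lambda^2 .
\end{equation}
So $U$ and $H$ are nonincreasing. While $U>0$, the two assumptions give
\[
 \frac{\mathrm d}{\mathrm dt}U^{1-2\rho}=-(1-2\rho)\,U^{-2\rho}\|\xi\|_\Lambda^2\le-(1-2\rho)\,\varepsilon c^2 ,
\]
and (i) follows by integration.

For (ii), note that $H=0$ exactly when $\eta=0$ and $\phi(q,0)=0$. Since $A(0,0)$ is nonsingular, $q=0$ is an isolated zero of $\phi(\cdot,0)$. Choose $R>0$ with $0<H(x)\le1$ for $0<\|x\|\le R$, and let $b$ bound $\|B\|$ on the ball $\|x\|\le R$. On this ball,
\[
 U\le c^{-2}\|\xi\|^2,\qquad
 \tfrac12\|\eta\|^2=\tfrac12\|B^\top(w-\xi)\|^2\le b^2\bigl(\|\xi\|^2+\|w\|^2\bigr),
\]
where the first inequality is trivial if $U=0$ and otherwise follows from $U\le U^{2\rho}$ and Assumption~\ref{as:potential}. Adding the two and using \eqref{eq:balance}, we obtain
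\[
 \dot H\le-\frac{\varepsilon}{2}\bigl(\|\xi\|^2+\|w\|^2\bigr)\le-\kappa H,
 \qquad \kappa=\frac{\varepsilon}{2(b^2+c^{-2})}.
\]
For $0<r\le R$, the conditions $\|x\|<r$ and $H(x)<\min_{\|z\|=r}H(z)$ define a neighborhood of the origin. A solution starting there never meets the sphere $\|x\|=r$, since $H$ does not increase. This is stability. Moreover $H(x(t))\le e^{-\kappa t}H(x(0))$, and the origin is the only zero of $H$ in the compact ball, so $x(t)\to0$.
\end{proof}

The identities \eqref{eq:balance} replace the two computations of $\dot U$ and the three computations of $\dot H$ in \cite{SFM}. In a partial sliding mode, that proof eliminates some entries of $\xi$ and must then bound them by the remaining ones in order to use Assumption~\ref{as:potential}. Both assumptions apply directly to the whole vector $\xi$, so keeping it whole removes both steps. The proof also makes no assumption on how often the mode changes.

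\begin{remark}
The potentials proposed in \cite{SFM} are $k\|\sigma\|_s^r$, with $k>0$, $s\ge1$ and $1\le r<2$, and $\alpha\|\sigma\|_1+\frac\beta2\|\sigma\|^2$, with $\alpha,\beta>0$. They are convex, hence locally Lipschitz. Every subgradient satisfies $\xi^\top\sigma\ge U(\sigma)$, so $\|\xi\|\ge U(\sigma)/\|\sigma\|$ for $\sigma\ne0$. Assumption~\ref{as:potential} therefore holds for all subgradients, with $\rho=1-1/r$ and $\rho=0$ respectively.
\end{remark}

\begin{remark}
Part (i) holds for every initial state, but its proviso that the solution be defined cannot be dropped. Take $m=1$, $T=1+q^2$, $\phi=\arctan q+\eta$ and $U=|\sigma|$. Then $\Lambda=2$ and all the hypotheses hold. Starting from $(q,\eta)=(0,6)$ we have $\sigma=6-2t$, and $\theta=\arctan q$ satisfies $\dot\theta=\sigma-\theta>2$ as long as $t\le1$. Since $\theta<\pi/2$, the solution escapes before $t=1$, while $\sigma\ge4$. No escape occurs near the origin, by (ii). Nor does it occur from any initial state if $T$ is bounded, because $\|\eta\|^2\le2H(x(0))$ then bounds $\dot q$.
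\end{remark}

\section{Extension to potentials with unbounded slope}
The Lipschitz condition was used only to make $U(\sigma(t))$ absolutely continuous, a property that \cite{SFM} uses tacitly when it integrates $\dot U$. For completeness, we show that the property holds for every continuous potential of type (a) or (b), even if its gradient is unbounded. Such a potential satisfies, at every $\sigma$,
\begin{equation}\label{eq:pointwise}
 U(y)-U(\sigma)=O(\|y-\sigma\|)\quad\text{as $y\to\sigma$ within the cell of $\sigma$.}
\end{equation}
We use the Banach--Zarecki theorem \cite[Chapter~IX]{Natanson}: a real function on a compact interval is absolutely continuous if and only if it is continuous, has bounded variation, and maps null sets to null sets.

\begin{theorem}
Theorem~\ref{thm:main} remains true if $U$, instead of being locally Lipschitz, is continuous and satisfies \eqref{eq:pointwise}.
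\end{theorem}

\begin{proof}
Fix a solution on a compact interval and put $f_\delta(t)=U(\sigma(t))-\delta t$ for $\delta\ge0$. It suffices to show that $f_0$ maps null sets to null sets and is nonincreasing.

By \eqref{eq:pointwise}, each point $\sigma$ has an integer $k\ge1$ such that $|U(y)-U(\sigma)|\le k\|y-\sigma\|$ for all $y$ in its cell with $\|y-\sigma\|<1/k$. Group the points by cell and by $k$, and cut each group into countably many sets of diameter less than $1/k$. On each resulting nonempty set $S$, the potential agrees with the Lipschitz function $U_S(\sigma)=\inf_{y\in S}\{U(y)+k\|\sigma-y\|\}$. At each time, $f_\delta$ thus agrees with one of the countably many absolutely continuous functions $U_S(\sigma(t))-\delta t$. Hence $f_\delta$ maps null sets to null sets.

Now let $\delta>0$. As in Lemma~\ref{lem:chain}, almost every $t$ is a limit from the left of times at which $\sigma$ lies in the same cell. By \eqref{eq:gradient} and \eqref{eq:loop}, for each $t$ outside a null set $N$ there are therefore arbitrarily small $h>0$ with
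\begin{equation}\label{eq:left}
 f_\delta(t-h)-f_\delta(t)\ge h\bigl(\|\xi(t)\|_\Lambda^2+\delta\bigr)-o(h)>0 .
\end{equation}
Suppose that $f_\delta(t_1)<f_\delta(t_2)$ for some $t_1<t_2$. Choose a level strictly between these values and outside the null set $f_\delta(N)$, and let $t$ be the first time after $t_1$ at which it is attained. Then $t\notin N$ and $f_\delta<f_\delta(t)$ on $[t_1,t)$, contrary to \eqref{eq:left}. So $f_\delta$ is nonincreasing, and letting $\delta\to0$ shows the same for $f_0$.
\end{proof}

\section{Conclusion}
The stabilization theorem of Sakata, Fujimoto and Maruta follows from the ordinary port-Hamiltonian energy balance, once that balance is read almost everywhere along solutions. No sliding motion has to be computed. Under their two assumptions, and for the potentials treated above, the argument also gives exponential decay of the energy near the origin and an explicit reaching time for every solution that does not escape first.

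\end{document}
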